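# Sharp Thresholds for Bayesian Graph Selection with Multivariate Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian graphical models for random functions are fitted by keeping $M$ basis coefficients of each curve and placing a hyper-inverse-Wishart prior on their covariance. We determine when the resulting posterior finds the conditional independence graph of the infinite-dimensional process, given $n$ observations of $p$ functions.

With estimated principal components and $M$ slightly below $(n/\log n)^{1/2}$, the posterior is consistent. No eigenvalue gap or incoherence condition is needed, any prescribed rate of approximation suffices, and $p$ may grow almost exponentially in $n$. Above this level the posterior ignores the truth: it selects the empty graph until $M$ reaches $n/\sqrt p$, and then jumps to highly connected graphs.

For a fixed basis and dependence of smoothness $s$, consistency holds if and only if $(n/\log n)^{1/(2+4s)}\ll M\ll(n/\log n)^{1/2}$. We also construct a prior whose exact, untruncated posterior is explicit, and prove that it is consistent if and only if $s\ge1$. Finally, without a rate of approximation, no estimator of the graph is even pointwise consistent.

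## 1. Introduction

Graphical models summarize which components of a random system are conditionally independent. For Gaussian vectors and decomposable graphs, the hyper-inverse-Wishart (HIW) prior of Dawid and Lauritzen (1993) gives the posterior probability of each graph in closed form. That posterior is known to concentrate on the true graph or on its minimal triangulations (Fitch et al. 2014; Niu, Pati and Mallick 2021).

Zhu, Strawn and Dunson (2016) carried this framework over to functional data, where each vertex is a random curve. Their sampler truncates every curve to finitely many principal component scores. They justify the truncation by requiring a small approximation error, and they leave three questions open: how truncation affects the posterior, whether the truncation level can be given a prior, and whether exact inference is possible. Other Bayesian functional graphical models followed (Niu, Hur, Absher and Brown 2021; Zhang et al. 2021). We know of no graph selection consistency theorem for any of these posteriors when the curves are infinite-dimensional.

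The frequentist theory is further along. Consistency has been proved for penalized methods under control of the truncation bias (Qiao et al. 2019; Zhao et al. 2024), under partial separability (Zapata et al. 2022), and under incoherence together with a power-type regularity condition (Waghmare et al. 2023). On the negative side, Lundborg et al. (2022) showed that no nontrivial test of conditional independence between Gaussian functions controls its level uniformly. That result leaves pointwise consistency open.

In this paper we answer the three questions. The difficulty is that truncation does not preserve conditional independence, so the true graph is generally false for the truncated data. The posterior can recover it only if the complexity penalty implicit in the Bayes factor is larger than the dependence created by truncation, and smaller than the dependence carried by true edges. We compute both sides of this comparison.

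Three consequences run against the usual intuition. Approximating the curves accurately can destroy consistency. Letting the posterior choose the truncation level is consistent on a strictly smaller range of smoothness classes than one fixed rule. And that fixed rule needs only a logarithmic rate of approximation, although some rate is necessary for every method.

## 2. Graphical Models for Multivariate Functional Data

### 2.1 Review of Decomposable Graphs and the Truncated Posterior

Let $V=\{1,\dots,p\}$, with $p\ge3$ fixed except in Section 3.2. A decomposable graph $G$ on $V$ has $|G|$ edges and a perfect ordering of cliques $C_1,\dots,C_m$, with possibly empty separators $S_2,\dots,S_m$ (Lauritzen 1996, Chapter 2). For a set function $h$ with $h_\varnothing=0$, write
$$h_G=\sum_i h_{C_i}-\sum_i h_{S_i}.$$
Every nonempty complete set lies in exactly one more clique than separator. In particular, $h_A=\binom{|A|}2$ gives $h_G=|G|$.

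We observe $n$ independent copies of a centered Gaussian process $\mathbf f=(f_1,\dots,f_p)$ with law $P$. Each $f_j$ lies in an infinite-dimensional space $L^2(T_j)$ and has an injective covariance operator $Q_j$.

Let $X_j$ be the $n\times M$ matrix of the first $M$ coefficients of the $j$th curve. The coefficients are taken either in a *fixed* orthonormal basis or in the *principal component basis*, the eigenbasis of the sample covariance operator of that curve. Given $G$, their covariance has the prior $\mathrm{HIW}_G(\delta,U)$, where $\delta>0$ is fixed and $U=\mathrm{diag}(U_1,\dots,U_p)$.

Put $Z_j=X_jU_j^{-1/2}$ and $Z_A=(Z_j)_{j\in A}$. For a complete set $A$ and $d=|A|M$, the marginal density of $Z_A$ is given by
$$\log m_A=-\frac{nd}2\log\pi+g(d)-\frac{\delta+n+d-1}2\log\det(I+Z_A^TZ_A),\tag{1}$$
$$g(d)=\sum_{i=0}^{d-1}\Big\{\log\Gamma\Big(\frac{\delta+n+i}2\Big)-\log\Gamma\Big(\frac{\delta+i}2\Big)\Big\}.$$
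With $b_A=\log m_A-\sum_{j\in A}\log m_{\{j\}}$, the Bayes factor against the empty graph is $B_M(G)=\exp(b_G)$. The posterior is
$$\Pi_n(G)\propto w(G)B_M(G),\tag{2}$$
where the prior $w$ is positive on all decomposable graphs.

Except in Section 3.3, we take $M\le n$ and use the *empirical scale* $U_j=X_j^TX_j/n$. In the principal component basis this is the diagonal matrix of estimated eigenvalues. Then (2) is the target of Algorithm 1 of Zhu et al. (2016), with their choice of scale.

### 2.2 Regular Gaussian Processes and Their Graphs

*Definition 1.* The law $P$ is *regular* if it is equivalent to the product $P_0$ of its $p$ marginal laws.

This is Assumption 1 of Waghmare et al. (2023). Let $R$ be the correlation operator, that is, the covariance of $\mathbf f$ in coordinates that are orthonormal within each curve. By the Feldman–Hájek theorem (Bogachev 1998), regularity means that $R-I$ is Hilbert–Schmidt and $R\ge\varepsilon I$ for some $\varepsilon>0$.

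Put $\Omega=R^{-1}$. The *true graph* $G_0$ joins $i$ and $j$ when $\Omega_{ij}\ne0$. As in finite dimensions, conditional covariances are inverses of principal blocks of $\Omega$. Hence $G_0$ is the conditional independence graph, and $P$ is Markov over a decomposable graph $G$ if and only if $G\supseteq G_0$.

Define the information $J_A=\mathrm{KL}(P_A\,\|\,P_{0,A})$. Let $P_G$ be the Markov distribution over $G$ with the same clique marginals as $P$. Its density with respect to $P_0$ factorizes over cliques and separators, so
$$D(G):=J_V-J_G=\mathrm{KL}(P\,\|\,P_G).$$
Thus $D(G)\ge0$, with equality exactly when $G\supseteq G_0$.

*Definition 2.* Let $\mathcal G_0$ consist of the decomposable graphs that contain $G_0$ and have the fewest edges. The posterior is *consistent* at $P$ if $\Pi_n(\mathcal G_0)\to1$ in probability.

When $G_0$ is decomposable, this says $\Pi_n(G_0)\to1$.

### 2.3 The Information Lost by Truncation

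Retain finitely many linear functionals of each curve, and choose orthonormal coordinates that begin with them. Let $R^\flat$ agree with $R$ on the retained block and with $I$ elsewhere, and let $P^\flat$ be the corresponding law. The *loss* is $\mathrm{KL}(P\|P^\flat)$.

The density $dP^\flat/dP_0$ is the likelihood ratio of the retained variables. The loss therefore equals $J_V$ minus the information in those variables. It is comparable to $\|R-R^\flat\|_{HS}^2$ (Appendix A).

We write $\ell(M)$ for the loss when $M$ coefficients in the fixed basis are retained. We write $\tau(\zeta)$ for the loss when the population principal components of variance at least $\zeta$ are retained, and $\tau_A(\zeta)\le\tau(\zeta)$ for the same quantity computed from $\mathbf f_A$. For every regular process, $\ell(M)\to0$ as $M\to\infty$ and $\tau(\zeta)\to0$ as $\zeta\to0$.

*Definition 3.* For $s>0$, the class $\mathcal S_s$ consists of the regular processes with $\ell(M)=O(M^{-2s})$.

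The index $s$ measures the smoothness of the dependence, not of the curves.

## 3. Bayesian Posterior Inference

### 3.1 Posterior Inference under Truncation

The behavior of (2) is governed by
$$\theta_n=\frac{M^2\log(nM)}{n},\qquad M=M_n .$$

*Theorem 1. Let $P$ be regular. Part (a) uses the principal component basis, and parts (b)–(d) hold for either basis. All limits are in probability.*

*(a) If $\theta_n\to0$, $\log M/\log n\to1/2$ and $\tau(n^{-1/8})=o(\theta_n)$, the posterior is consistent.*

*(b) If $\theta_n\to\theta\in(0,\infty)$, the posterior concentrates on the minimizers of $D(G)+\theta|G|/2$.*

*(c) If $\theta_n\to\infty$ and $\limsup M/n<p^{-1/2}$, the posterior concentrates on the empty graph.*

*(d) If $M/n\to\gamma>p^{-1/2}$, the posterior concentrates on graphs that remain connected after the deletion of any fewer than $1/\gamma$ vertices.*

By (a), the single rule $M=\lfloor\sqrt n/\log n\rfloor$ is consistent whenever $\tau(\zeta)=o\{1/\log(1/\zeta)\}$. This includes every process with $R_{ij}=Q_i^\nu\Phi_{ij}Q_j^\nu$ for $i\ne j$, where $\nu>0$ is arbitrary and $\Phi_{ij}$ is Hilbert–Schmidt. Nothing is assumed about the size or spacing of the eigenvalues.

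Any slower rate can also be accommodated. Given $\omega(\zeta)\to0$, take
$$M=\lfloor(n\theta_n'/\log n)^{1/2}\rfloor,\qquad \theta'_n=\max\{\omega(n^{-1/8})^{1/2},\,1/\log n\}.$$
This choice is consistent at every regular process with $\tau=O(\omega)$.

The conclusions of (c) and (d) do not depend on $P$. They bear directly on Condition 1 of Zhu et al. (2016), which asks for an $L^2$ truncation error of order $n^{-1/2}$ or smaller. If the eigenvalues decay like $k^{-\alpha}$, that condition forces $M\gtrsim n^{1/(\alpha-1)}$. For $2\le\alpha\le3$, every such truncation has $\theta_n\to\infty$ and lies beyond the range of consistency.

For a fixed basis, we can locate both ends of that range.

*Theorem 2. Fix a basis and $s>0$. The posterior (2) is consistent at every $P\in\mathcal S_s$ if and only if*
$$M\Big/\Big(\frac n{\log n}\Big)^{1/(2+4s)}\to\infty\qquad\text{and}\qquad M\Big/\Big(\frac n{\log n}\Big)^{1/2}\to0 .$$

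The exponent involves $4s$ because the spurious information on a missing edge is of order $\ell(M)^2$, rather than $\ell(M)$.

### 3.2 Posterior Inference When p Is Greater than n

The penalty per edge in Theorem 1(a) is nearly linear in $n$. It therefore also pays for a search over very many graphs. In the next result, $p$ and $P$ depend on $n$.

*Theorem 3. Fix $q\in\mathbb N$, $\varepsilon>0$ and $0<\beta\le1/8$. Use the principal component basis and the uniform prior on decomposable graphs of maximum degree at most $q$, and let $G_0$ be such a graph. Suppose that $\theta_n\to0$, $\log M/\log n\to1/2$ and $\log p\le n^{1-3\beta}$, and that:*

*(i) $\varepsilon I\le R\le\varepsilon^{-1}I$ and $\operatorname{tr}Q_j\le\varepsilon^{-1}$ for all $j$;*

*(ii) $J_A\le\varepsilon^{-1}$ and $\tau_A(n^{-\beta})=o(\theta_n)$, uniformly over $|A|\le q+1$;*

*(iii) $\min_{\{i,j\}\in G_0}\|\Omega_{ij}\|_{HS}^2/\theta_n\to\infty$.*

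*Then $\Pi_n(G_0)\to1$ in probability.*

Compared with Waghmare et al. (2023), this needs no incoherence and only a logarithmic rate in (ii). In return, it requires a decomposable graph of bounded degree and stronger edges.

### 3.3 Exact Posterior Inference

To put a prior on $M$, one must also model the coefficients beyond $M$. Fix a basis, $\delta>2$, and positive summable sequences $(u_{jk})_{k\ge1}$. Let $\mathcal U_j=\mathrm{diag}(u_{j1},u_{j2},\dots)$, and let $U_j$ be its leading $M\times M$ block. Consider the following prior, which depends neither on $n$ nor on the data.

*Step 1.* Draw $G\sim w$. Independently, draw $M$ with probability $v(M)\propto M^{-\kappa M^2}$, where $\kappa>5p/4$.

*Step 2.* Draw the covariance of the first $M$ coefficients of all curves from $\mathrm{HIW}_G(\delta,U)$.

*Step 3.* For $k>M$, let the $k$th coefficient of $f_j$ follow a Gaussian regression on the earlier coefficients of the same curve. Independently over $(j,k)$, draw the residual variance $\sigma^2$ as $u_{jk}/\chi^2_{\delta+k-1}$, and draw the slopes from $N\{0,\sigma^2\mathrm{diag}(u_{j1},\dots,u_{j,k-1})^{-1}\}$.

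Step 3 continues the Bartlett decomposition of the inverse-Wishart law (Dawid 1981). Whatever $(G,M)$ may be, each $Q_j$ therefore has the inverse-Wishart-process law of Zhu et al. (2016), with finite expected trace. Every draw is an infinite-dimensional Gaussian law that is Markov over $G$.

Given the first $M$ coefficients, the predictive law of the rest is the same as under $p$ independent inverse-Wishart processes. The predictive law of the complete curves thus has density $B_M(G)$ with respect to one fixed measure. Bayes' formula gives the exact posterior
$$\Pi_n(G)\propto w(G)\sum_{M\ge1}v(M)B_M(G).\tag{3}$$

Let $\mathcal S_s(\mathcal U)$ consist of the $P\in\mathcal S_s$ for which $K^{-1}\mathcal U_j\le Q_j\le K\mathcal U_j$ for some $K$ and all $j$. The marginal covariances are otherwise unknown.

*Theorem 4. The exact posterior (3) is consistent at every $P\in\mathcal S_s(\mathcal U)$ if and only if $s\ge1$. For each $s<1$, there is a $P\in\mathcal S_s(\mathcal U)$ with a decomposable graph such that $\Pi_n(G_0)\to0$ in probability along a subsequence.*

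The failure occurs because two curves may share a weak cause at a high frequency of a third curve. Below $s=1$, a false edge can be a cheaper explanation than raising $M$ to that frequency. A related bias of adaptive priors is known for semiparametric functionals (Rivoirard and Rousseau 2012). In contrast, Theorem 2 shows that $M=\lfloor\sqrt n/\log n\rfloor$ works for every $s>0$.

### 3.4 A Limit on Every Method

All of the consistency results above assume some rate for the loss. This cannot be avoided.

*Theorem 5. Fix any injective marginal covariances $Q_1,\dots,Q_p$. There are no estimators $\widehat G_n$, even with access to the complete curves and to the $Q_j$, such that $P^n(\widehat G_n=G_0)\to1$ for every regular $P$ with these marginals and a decomposable graph.*

The proof is a category argument, in the tradition of Dembo and Peres (1994). See Sutherland (2026) for pointwise testability of conditional independence in nonparametric models.

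## 4. Discussion

The truncation level of a Bayesian functional graphical model acts mainly as an edge penalty, of size $M^2\log(nM)/2$. It should be chosen with that role in mind, rather than by the fraction of variance explained. Chosen this way, the original conjugate posterior is consistent under any prescribed rate of approximation, and Theorem 5 shows that no method can dispense with such a rate altogether.

Our results are asymptotic, and they assume fully observed Gaussian curves with known mean and a common truncation level. The lower threshold in Theorem 2 and the threshold in Theorem 4 are proved for a fixed basis only. We have not treated measurement error. It also remains open whether some other natural prior, free of $n$ and with an explicit posterior, is consistent for all $s>0$.

## Appendix: Proofs

### A. Definitions and Standard Facts

Constants $K$ and $c>0$ may change from line to line, and never depend on $n$ or $M$. The operator norm is $\|\cdot\|$.

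(I) *Divergence.* Suppose two centered Gaussian laws have bounded, boundedly invertible covariances $R,R'$ in the same coordinates, with $R-R'$ Hilbert–Schmidt. Their divergence is $\frac12\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $R^{1/2}R'^{-1}R^{1/2}$. We have $\mu-1-\log\mu\ge(\mu-1)^2/\{2\max(1,\mu)\}$. When both spectra lie in a fixed compact subinterval of $(0,\infty)$, the divergence is comparable to $\|R-R'\|_{HS}^2$.

(II) *Concentration* (Vershynin 2018, Theorems 2.8.2 and 4.6.1). For a $d$-dimensional Gaussian sample with $\|\Sigma\|\le K$ and $d+x\le Kn$, the bound $\|\widehat\Sigma-\Sigma\|\le K'\{(d+x)/n\}^{1/2}$ holds with probability at least $1-2e^{-x}$. For independent standard normal $\xi_{ik}$ and $x\le n$, the bound $\sum_{i\le n}\sum_ky_k(\xi_{ik}^2-1)\le K\|y\|_2\sqrt{nx}$ holds with probability at least $1-e^{-x}$.

(III) *Information of a matrix.* For a positive definite matrix $\Sigma$ partitioned by vertices, put
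$$J_A(\Sigma)=\tfrac12\sum_{j\in A}\log\det\Sigma_j-\tfrac12\log\det\Sigma_A .$$
This is invariant under invertible linear maps within vertices, and it cannot increase when variables are discarded. Also $0\le J_G(\Sigma)\le J_V(\Sigma)$, and the second inequality is an equality when $\Sigma^{-1}$ vanishes off $G$.

A superscript $(M)$ refers to the first $M$ coefficients. A hat means evaluation at the sample covariance.

(IV) *A family of examples.* Fix the marginals and a basis. Let $Y_{j1},Y_{j2},\dots$ be the coefficients of $f_j$, orthonormalized by Gram–Schmidt. For $a\in\ell^2$ and $\|a\|^2\le t\le1/2$, define $P_{a,t}$ by
$$\operatorname{cov}(Y_{11},Y_{2k})=\operatorname{cov}(Y_{31},Y_{2k})=a_k,\qquad\operatorname{cov}(Y_{11},Y_{31})=t,$$
with all other cross-covariances zero.

Given $f_2$, the pair $(Y_{11},Y_{31})$ has variances $1-\|a\|^2$ and covariance $t-\|a\|^2$. These laws are therefore regular, with a common $\varepsilon$, and the edge $\{1,3\}$ is absent exactly when $t=\|a\|^2$.

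Write $P_a=P_{a,\|a\|^2}$. For $a\ne0$, its graph $G_0$ has the two edges $\{1,2\}$ and $\{2,3\}$. Let $G_1$ be $G_0$ with $\{1,3\}$ added, and put $\rho(M)=\sum_{k>M}a_k^2$. Given the first $M$ coefficients of $f_2$, the correlation of $Y_{11}$ and $Y_{31}$ is $\rho(M)/\{1-\|a\|^2+\rho(M)\}\ge\rho(M)$. Hence, under $P_a$,
$$\ell(M)\asymp\rho(M),\qquad D^{(M)}(G_1)=0,\qquad D^{(M)}(G_0)\ge\rho(M)^2/2 .\tag{4}$$

### B. Lemma 1 and Proof

*Lemma 1. Let $k=|A|$ be bounded, $M\le n$, and $cI\le Z_A^TZ_A/n\le KI$. Then*
$$b_A=n\widehat J_A-\tfrac12\tbinom k2M^2\log(nM)+O(M^2).$$
*If this holds for all complete sets of $G$, then $\log B_M(G)=n\widehat J_G-\frac12|G|M^2\log(nM)+O(M^2)$ for fixed $p$.*

*Proof.* For $0\le i\le kn$, Stirling's formula gives
$$\log\Gamma\Big(\frac{\delta+n+i}2\Big)=\log\Gamma\Big(\frac{\delta+n}2\Big)+\frac i2\log n+O(i),\qquad\log\Gamma\Big(\frac{\delta+i}2\Big)=\frac i2\log(i+1)+O(i+1).$$
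Summing over $i<d=kM$,
$$g(d)=d\log\Gamma\Big(\frac{\delta+n}2\Big)+\frac{d(d-1)}4\log\frac nM+O(M^2).\tag{5}$$
With $\widehat\Sigma_A=Z_A^TZ_A/n$, we have $\log\det(I+n\widehat\Sigma_A)=d\log n+\log\det\widehat\Sigma_A+O(d/n)$ and $\log\det\widehat\Sigma_A=O(d)$. Substituting in (1),
$$\log m_A=d\,\lambda_{n,M}-\frac n2\log\det\widehat\Sigma_A-\frac{d^2}4\log(nM)+O(M^2),$$
where $\lambda_{n,M}$ does not depend on $A$. The linear term cancels in $b_A$, and $d^2-kM^2=2\binom k2M^2$. $\square$

### C. Lemma 2 and Proof

In Lemmas 2 and 3, the constants depend only on upper bounds for $|A|$, $J_A$, $1/\varepsilon$ and $\operatorname{tr}Q_j$.

*Lemma 2. Use the empirical scale and either basis. Let $\Lambda$ be the Gram matrix of the first $r$ columns of $Z_A/\sqrt n$. If $2\le u\le n-r$ and $1\le x\le n$, then with probability at least $1-2e^{-x}$,*
$$-\frac{n-r-u}2\log\det\Lambda\le nJ_A+K\sqrt{nx}+\frac{r^2}4\Big(1+\log\frac nu\Big).\tag{6}$$
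*In particular, if $M^2\le cn$, then with the same probability,*
$$\widehat J_A\le J_A+K\Big\{\sqrt{\frac xn}+\frac{M^2}n\log\frac n{M^2}\Big\}.\tag{7}$$

*Proof.* Apply an orthogonal $n\times n$ matrix to the sample of the $j$th curve. This preserves its law and its sample covariance operator, and it multiplies $Z_j$ by the same matrix. Under $P_0$, the $Z_j/\sqrt n$ are therefore independent, uniformly distributed orthonormal frames, for either basis.

The determinant of $\Lambda$ is the product of the squared distances of successive columns from the span of their predecessors. Suppose a column has $i$ predecessors at other vertices and $i'$ at its own vertex. Conditionally on them, its squared distance is $\mathrm{Beta}(y,z)$, with $y=(n-i-i')/2$ and $z=i/2$. It equals one if $i=0$.

Put $h=(n-r-u)/2$, so that $y-h\ge u/2\ge1$. With $\psi$ the digamma function,
$$\log E\,\mathrm{Beta}(y,z)^{-h}=\int_0^z\{\psi(y+t)-\psi(y-h+t)\}\,dt\le z\{\psi(y)-\psi(y-h)\}\le z\Big(1+\log\frac nu\Big).$$
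The values of $z$ sum to at most $r^2/4$. This bounds $\log E_0(\det\Lambda)^{-h}$ by the last term in (6).

Let $L_n=dP_A^n/dP_{0,A}^n$. Then $E_P\{(\det\Lambda)^{-h}/L_n\}=E_0(\det\Lambda)^{-h}$. By Markov's inequality, the left side of (6) is at most $\log L_n+x$ plus that last term, except with probability $e^{-x}$.

Diagonalizing $R_A$, whose eigenvalues $\mu_k$ are at most $|A|$, gives
$$\log L_n=nJ_A+\tfrac12\sum_{i\le n}\sum_k(\mu_k-1)(\xi_{ik}^2-1).$$
Now (I) and (II) prove (6). For (7), take $r=|A|M$ and $u=M^2+2$, and note that $\widehat J_A=-\frac12\log\det\Lambda$. $\square$

### D. Lemma 3 and Proof

*Lemma 3. Use the principal component basis. Let $0<\zeta\le1$, $1\le x\le n$ and $M^2\le cn$, and put*
$$e=\zeta^{-3/2}M^{-1/2}+\zeta^{-1}\sqrt{x/n}+(M^2/n)\log(n/M^2).$$
*If $e\le c$, then $|\widehat J_A-J_A|\le\tau_A(\zeta)+Ke$ with probability at least $1-Ke^{-x}$, where $e^{-x}=\exp(-x)$.*

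*Proof.* The upper bound is (7). For the lower bound, let $F_j:L^2(T_j)\to\mathbb R^n$ be the data operator of the $j$th curve. Let $H_j$ project onto the columns of $Z_j$, which are its leading $M$ left singular vectors. By (II), $\|F_j\|_{HS}^2\le Kn$ with the stated probability. Hence
$$\|(I-H_j)F_j\|^2\le\|F_j\|_{HS}^2/M\le Kn/M .$$

Let $Y_j$ hold the standardized population principal component scores whose variance is at least $\zeta$. There are at most $K/\zeta$ of them. The matrix $Y_j$ is $F_j$ composed with an operator of norm at most $\zeta^{-1/2}$, so $\|Y_j-H_jY_j\|^2\le Kn/(M\zeta)$.

Combine this with (II). The sample covariance $\Sigma'$ of $(H_jY_j)_{j\in A}$ differs from the population covariance $\Sigma$ of the retained scores by at most $K\{(M\zeta)^{-1/2}+\sqrt{x/n}\}$ in operator norm. Since $\Sigma\ge\varepsilon I$ has dimension at most $K/\zeta$, we get $|J_A(\Sigma')-J_A(\Sigma)|\le Ke$.

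The columns of $H_jY_j$ are linear combinations of those of $Z_j$, so $\widehat J_A\ge J_A(\Sigma')$ by (III). Finally, $J_A(\Sigma)=J_A-\tau_A(\zeta)$. $\square$

### E. Proof of Theorem 1

*Parts (a) and (b).* For principal components, apply Lemma 3 with $\zeta=n^{-1/8}$ and $x=\log n$. In both parts $M=n^{1/2+o(1)}$, so $\theta_n=n^{-o(1)}$ and $\log(n/M^2)=o(\log n)$. It follows that
$$\widehat J_A=J_A+o_P(\theta_n).$$

For a fixed basis in (b), the upper bound follows from (7). For the lower bound, $\widehat J_A^{(M)}\ge\widehat J_A^{(m)}\to J_A^{(m)}$ for every fixed $m$, and $J_A^{(m)}\to J_A$. This argument gives $\widehat J_A\to J_A$ whenever $M\to\infty$ and $M^2/n\to0$.

The matrix $Z_A^TZ_A/n$ has identity diagonal blocks. Its eigenvalues $\mu_k$ are therefore at most $|A|$, and $\widehat J_A=\frac12\sum(\mu_k-1-\log\mu_k)$. A bound on $\widehat J_A$ thus bounds them away from zero. Lemma 1 now gives
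$$n^{-1}\log B_M(G)=J_V-D(G)-\theta_n|G|/2+o_P(\theta_n).$$
There are finitely many graphs and $n\theta_n\to\infty$, so (a) and (b) follow.

*Parts (c) and (d).* Passing to a subsequence, assume $M/n\to\gamma\in[0,1]$. Here $n=o(M^2\log n)$. Let $d=|A|M$ and $d_*=\min(d,n)$.

The matrix $Z_A^TZ_A$ has rank at most $d_*$ and trace $nd$. By concavity of the logarithm,
$$\log\det(I+Z_A^TZ_A)\le d_*\log(1+nd/d_*)=d_*\log n+O(1+M^2/n).$$
For a lower bound, fix a small $\eta>0$ and apply (6) with $r=\min\{d,\lfloor(1-2\eta)n\rfloor\}$ and $u=\eta n$. Then
$$\log\det(I+Z_A^TZ_A)\ge r\log n+\log\det\Lambda\ge r\log n-O_P(1+M^2/n).$$
Either $r=d$, or else $n\le KM$ and $d_*-r\le2\eta n+1$.

Insert these bounds and (5) into (1), and let $\eta$ decrease to zero. Since $(n+d)d_*=nd+d_*^2$, we obtain
$$\log m_A=d\,\lambda'_{n,M}+\frac{d^2}4\log\frac nM-\frac{d_*^2}2\log n+o_P(M^2\log n),\tag{8}$$
where $\lambda'_{n,M}$ does not depend on $A$.

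If $\gamma=0$, then $d_*=d$ eventually. In that case $\log B_M(G)=-\frac12\{|G|+o_P(1)\}M^2\log(nM)$, and the empty graph is selected.

If $\gamma>0$, put $\varphi_A=\min(|A|\gamma,1)^2$. Up to a term that is the same for all graphs, (8) gives
$$\log B_M(G)=-\tfrac12\{\varphi_G+o_P(1)\}\,n^2\log n .$$
So the posterior concentrates on the minimizers of $\varphi_G$. There are two kinds of graphs.

If every clique has size less than $1/\gamma$, then $\varphi_G=\gamma^2(p+2|G|)$. Otherwise, start the perfect ordering at a clique of size at least $1/\gamma$. Then
$$\varphi_G=1+\sum_{i\ge2}(\varphi_{C_i}-\varphi_{S_i})\ge1,$$
with equality exactly when every separator has size at least $1/\gamma$.

For $p\gamma^2<1$, the empty graph is the only minimizer. For $p\gamma^2>1$, the complete graph attains the value one, and the minimizers are the equality cases just described. Deleting fewer than $1/\gamma$ vertices from such a graph leaves a vertex in every separator, so the graph remains connected. This proves (c) and (d). For later use, note that at $p\gamma^2=1$ every minimizer is empty or connected. $\square$

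### F. Lemma 4 and Proof

The remaining consistency proofs need errors that shrink with the quantity being estimated. The device is the classical inequality of Glaeser (1963) for nonnegative functions, in a dimension-free form.

*Lemma 4. Let $F(\Sigma)$ be a linear combination of log-determinants of principal submatrices, whose coefficients have absolute sum at most $N$. Suppose $F\ge0$ on all positive definite matrices. Then $\sqrt F$ is Lipschitz on $\{\Sigma\ge aI\}$ for the Hilbert–Schmidt norm, with constant $\sqrt{2N}/a$.*

*Proof.* On this set, the gradient $\nabla$ of $F$ satisfies $\|\nabla\|\le N/a$. On $\{\Sigma\ge aI/2\}$, the second derivative in a direction $\Delta$ is at most $4Na^{-2}\|\Delta\|_{HS}^2$.

Put $h=a^2/(4N)$. The segment from $\Sigma$ to $\Sigma-h\nabla$ stays in the larger set, so
$$0\le F(\Sigma-h\nabla)\le F(\Sigma)-\tfrac h2\|\nabla\|_{HS}^2 .$$
Thus $\|\nabla\|_{HS}^2\le8NF/a^2$. Integrate the gradient of $\sqrt{F+\eta}$ along segments, and let $\eta\to0$. $\square$

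We record two consequences for a fixed basis, working in the coordinates $Y_{jk}$.

*Sampling error.* Apply (II) with $x=K_0M$ and take a union bound over $M$. For large $K_0$ and $n$, with probability arbitrarily close to one,
$$\|\widehat R^{(M)}-R^{(M)}\|\le K\sqrt{M/n}\qquad\text{for all }M\le\sqrt n .$$
Call this event $\mathcal E$. On it, Lemma 1 applies uniformly over $M\le\sqrt n$. This is true for the empirical scale, and also for the fixed scale when $P\in\mathcal S_s(\mathcal U)$.

On $\mathcal E$, Lemma 4 gives $|\widehat F^{1/2}-F^{1/2}|\le KM/\sqrt n$, and hence
$$\tfrac12F-KM^2/n\le\widehat F\le2F+KM^2/n .\tag{9}$$
We use this for $F=J_G^{(M)}$, for $F=D^{(M)}(G)$, and for $F=J_V^{(M)}-J_V^{(m)}$ with $m\le M$.

*Truncation bias.* Split the coordinates into the retained set $\mathsf h$ and the remainder $\mathsf t$. Put $\Sigma^*=R_{\mathsf{hh}}-R_{\mathsf{ht}}R_{\mathsf{tt}}^{-1}R_{\mathsf{th}}$. Then $\Sigma^*\ge\varepsilon I$, and its inverse $\Omega_{\mathsf{hh}}$ vanishes off $G_0$. So $J_V(\Sigma^*)=J_G(\Sigma^*)$ whenever $G\supseteq G_0$. Moreover,
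$$\|R_{\mathsf{hh}}-\Sigma^*\|_{HS}\le\varepsilon^{-1}\|R_{\mathsf{ht}}\|_{HS}^2\le K\ell(M).$$
Lemma 4 yields $D^{(M)}(G)\le K\ell(M)^2$. Therefore, on $\mathcal E$,
$$\widehat D^{(M)}(G)\le K\{\ell(M)^2+M^2/n\}\qquad\text{for }G\supseteq G_0 .\tag{10}$$

### G. Proof of Theorem 2

*Sufficiency.* Fix $G_*\in\mathcal G_0$. We have $\theta_n\to0$, and $\widehat J_A\to J_A$ as shown in Appendix E. By Lemma 1, graphs that do not contain $G_0$ have vanishing posterior probability.

If $|G|>|G_*|$, use $\widehat J_G\le\widehat J_V$, Lemma 1 and (10) to get
$$\log\frac{B_M(G)}{B_M(G_*)}\le KnM^{-4s}+KM^2-\tfrac12M^2\log n .$$
This tends to $-\infty$, because $nM^{-4s}=o(M^2\log n)$.

*Necessity.* The upper condition is equivalent to $\theta_n\to0$. If it fails, pass to a subsequence on which $\theta_n\to\theta\in(0,\infty]$ and $M/n$ converges. Take $P_{0,t}$ with $t>0$ so small that $J_V<\theta/2$. This law lies in $\mathcal S_s$, and its graph has exactly one edge. By Theorem 1(b) and the proof of Theorem 1(c)–(d), the posterior concentrates on graphs that are empty or connected. The true graph is neither.

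Suppose now that $\theta_n\to0$, but $nM^{-4s}\ge cM^2\log n$ along a subsequence. Choose $a$ with $\|a\|^2=1/2$ and $\rho(m)=\min(1/2,K_1m^{-2s})$ for all $m\ge1$. Then $P_a\in\mathcal S_s$.

If $K_1$ is large, then $n\rho(M)^2\ge8M^2\log n$ eventually on the subsequence. By (4), (9) and Lemma 1,
$$\log\frac{B_M(G_1)}{B_M(G_0)}\ge\frac{n\rho(M)^2}4-M^2\log n-KM^2\to\infty .\qquad\square$$

### H. Proof of Theorem 3

Apply Lemma 3 with $\zeta=n^{-\beta}$ and $x=(q+2)n^{1-3\beta}$, and take a union bound over all sets with $|A|\le q+1$. With probability tending to one, $\widehat J_A=J_A+o(\theta_n)$ uniformly in $A$. As in Appendix E, Lemma 1 then gives
$$b_A=nJ_A-\tfrac12\tbinom{|A|}2n\theta_n+e_A,\qquad\max_A|e_A|=o(n\theta_n).$$

Let $\tilde e_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}e_B$. By the counting fact in Section 2.1, $e_G$ is the sum of $\tilde e_A$ over the complete sets of $G$. A set that is complete in just one of $G$ and $G_0$ contains an edge of $G\triangle G_0$. Each edge lies in at most $2^q$ complete sets of either graph. Uniformly in $G$, therefore,
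$$\log\frac{B_M(G)}{B_M(G_0)}=-nD(G)-\frac{n\theta_n}2(|G|-|G_0|)+o(n\theta_n)\,|G\triangle G_0| .$$

The precision operator of $P_G$ is $\Omega^G=\sum_CR_C^{-1}-\sum_SR_S^{-1}$, with each term extended by zeros. It vanishes off $G$, and $\Omega^G\le2^q\varepsilon^{-1}I$. By (I) and assumption (i),
$$D(G)\ge c\|\Omega^G-\Omega\|_{HS}^2\ge c\sum_{\{i,j\}\in G_0\setminus G}\|\Omega_{ij}\|_{HS}^2 .$$
By (iii), the log Bayes factor is eventually at most $-n\theta_n|G\triangle G_0|/4$. The posterior odds against $G_0$ are then at most $(1+e^{-n\theta_n/4})^{p^2}-1$. This tends to zero, since $n\theta_n=n^{1-o(1)}$ dominates $\log p$. $\square$

### I. Proof of Theorem 4

Write $W(G,M)=\log\{v(M)B_M(G)\}$.

*Step 1: levels above $\sqrt n$ are negligible.* Consider one vertex. Let $\Sigma$ be the true covariance of a row of $Z_j$, so that $K^{-1}I\le\Sigma\le KI$. Let $p_j$ be the true density of $Z_j$, and put $\chi=\operatorname{tr}(\Sigma^{-1}Z_j^TZ_j)\sim\chi^2_{nM}$. With probability tending to one, $\chi\le2nM$ for all $M$.

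Concavity of the log-determinant gives
$$\log\det(I+Z_j^TZ_j)\le\log\det(n\Sigma)+(\operatorname{tr}\Sigma^{-1}+\chi)/n-M .$$
Substituting in (1),
$$\log\frac{m_{\{j\}}}{p_j}\ge g(M)-\frac{nM}2\log\frac n{2e}-\frac{(\delta+M-1)M}2\log n-KM^2 .$$
By monotonicity of $\Gamma$ on $[2,\infty)$ and Stirling's formula,
$$g(M)\ge\frac{nM}2\log\frac n{2e}-M\log n-\frac{M^2}4\log M-KM^2 .$$
For $M>\sqrt n$, it follows that $\log(m_{\{j\}}/p_j)\ge-\frac54M^2\log M-KM^2$.

Let $m(G,M)$ be the marginal density of $Z_V$ under $G$, and let $L_n=dP^n/dP_0^n$. The ratio $m(G,M)/(L_n\prod_jp_j)$ has mean one under $P^n$. Its sum over $M$ with weights $M^{-2}$ is therefore $O_P(1)$. Also $\log L_n=O_P(n)$.

Since $B_M(G)=m(G,M)/\prod_jm_{\{j\}}$, we get, simultaneously for all $M>\sqrt n$,
$$W(G,M)\le(5p/4-\kappa)M^2\log M+O_P(1)M^2 .$$
The sum of $e^{W(G,M)}$ over these levels tends to zero. The empty graph at $M=1$ contributes the constant $v(1)$, so these levels may be ignored.

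From now on we work on $\mathcal E$ with $M\le\sqrt n$. There, uniformly,
$$W(G,M)=n\widehat J_G^{(M)}-\tfrac12|G|M^2\log(nM)-\kappa M^2\log M+O(M^2).\tag{11}$$
Fix $G_*\in\mathcal G_0$.

*Step 2: graphs that do not contain $G_0$.* For such a graph, $J_G^{(M)}\to J_G<J_V$. No finite $M$ has $J_G^{(M)}=J_V$, because that would force $\ell(M)=0$ and hence $J_G^{(M)}=J_G$. So $\sup_MJ_G^{(M)}\le J_V-3\eta$ for some $\eta>0$.

The square-root form of (9) gives $n\widehat J_G^{(M)}\le n(J_V-2\eta)+KM^2$. By (11), it follows that $\sum_Me^{W(G,M)}\le Ke^{n(J_V-2\eta)}$. For a sufficiently large fixed $m$, however, $W(G_*,m)\ge n(J_V-\eta)$ eventually. These graphs are negligible.

*Step 3: graphs with $|G|>|G_*|$, when $s\ge1$.* Here $\ell(m)\le K/m^2$ for all $m$. Call $M$ *settled* if $n\ell(M)^2\le\eta_1M^2\log n$, where $\eta_1$ is a small constant. For settled $M$, (10) and (11) give
$$W(G,M)-W(G_*,M)\le Kn\ell(M)^2+KM^2-\tfrac12M^2\log n\le-\tfrac14\log n .$$
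The settled levels of $G$ therefore contribute at most $n^{-1/4}$ times the total for $G_*$.

Over unsettled $M$, the infimum of $n\ell(M)^2/\log n$ tends to infinity. Indeed, this ratio exceeds $\eta_1M_1^2$ for $M\ge M_1$. It also diverges for each of the finitely many $M<M_1$ with $\ell(M)>0$, and $M_1$ is arbitrary.

For unsettled $M$, put $\ell=\ell(M)$. Let $M'>M$ be the least level with $\ell(M')\le\eta_2\ell$, where $\eta_2$ is another small constant. Then $M'^2\le K/\ell$. Uniformly over unsettled $M$, we conclude that
$$M'\le\sqrt n,\qquad M'^2\log n=o(n\ell),\qquad n\ell\ge\sqrt n .$$
By (9), (10) and $\ell\le J_V$,
$$\widehat J_{G_*}^{(M')}-\widehat J_G^{(M)}\ge\widehat J_V^{(M')}-\widehat J_V^{(M)}-\widehat D^{(M')}(G_*)\ge\frac{(1-\eta_2)\ell}2-K\eta_2^2\ell^2-\frac{KM'^2}n\ge\frac\ell4-\frac{KM'^2}n .$$
Then (11) gives $W(G_*,M')-W(G,M)\ge n\ell/5\ge\sqrt n/5$. There are at most $\sqrt n$ unsettled levels, so they are also negligible. This proves consistency for $s\ge1$.

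*Step 4: failure when $s<1$.* Let $L_{r+1}=\lceil\exp(L_r)\rceil$, with $L_1$ a large integer. Put $a_k^2=k^{-2s}$ if $k$ is one of the $L_r$, and $a_k=0$ otherwise. Then $\|a\|^2\le1/2$ and $\rho(M)=O(M^{-2s})$. With $Q_j=\mathcal U_j$, we have $P_a\in\mathcal S_s(\mathcal U)$.

Write $m=L_r$, $L=L_{r+1}$ and $\rho=\rho(m)\asymp L^{-2s}$, and take $n=\lceil L^{1+3s}\rceil$. As $r\to\infty$,
$$n\rho^2\asymp L^{1-s},\qquad n\rho\asymp L^{1+s}=o(L^2),\qquad m^2\log n=o(n\rho^2).$$
By (4), (9) and (11),
$$W(G_1,m)\ge n\widehat J_V^{(m)}-Km^2\log n,\qquad W(G_0,M)\le n\widehat J_{G_0}^{(M)}-\tfrac12M^2\log n .$$
We bound $\Delta_M=n\{\widehat J_{G_0}^{(M)}-\widehat J_V^{(m)}\}$ in three ranges, using (4) and (9).

- If $M<m$, then $\ell(M)-\ell(m)\ge cm^{-2s}\ge\rho^2$. Hence $\Delta_M\le-n\rho^2/2+Km^2$.
- If $m\le M<L$, the added coefficients are independent of all others retained, so $J_V^{(M)}=J_V^{(m)}$. Also $D^{(M)}(G_0)\ge\rho^2/2$. Hence $\Delta_M\le-n\rho^2/4+KM^2$.
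- If $M\ge L$, then $\Delta_M\le2n\ell(m)+KM^2\le K'M^2$. In this range $M^2\ge n\rho^2$.

In every range, $W(G_0,M)-W(G_1,m)\le-cL^{1-s}$ for large $r$. Summing over $M\le\sqrt n$ and using Step 1 gives $\Pi_n(G_0)\to0$. $\square$

### J. Proof of Theorem 5

Suppose such estimators exist. Let $E_n$ be the event that $\widehat G_n$ contains the edge $\{1,3\}$. In the open ball $\mathcal B=\{a\in\ell^2:\|a\|<1/2\}$, put
$$F_N=\{a:P_a^n(E_n)\le1/3\text{ for all }n\ge N\}.$$
By (I) and Pinsker's inequality, $a\mapsto P_a^n$ is continuous in total variation. So each $F_N$ is closed in $\mathcal B$. By consistency, these sets cover $\mathcal B$.

By Baire's theorem, some $F_N$ contains a ball of radius $2\eta>0$ about a finitely supported point $a$. Put $t=\|a\|^2+\eta^2$, and let $e_k$ be the $k$th unit vector. For $k$ beyond the support of $a$, the point $a+\eta e_k$ belongs to $F_N$ and has squared norm $t$. The laws $P_{a+\eta e_k}$ and $P_{a,t}$ agree on all coefficients of index less than $k$.

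Fix $n\ge N$. The densities of $P_{a+\eta e_k}^n$ with respect to $P_0^n$ have bounded entropy by (I), so they are uniformly integrable. Every event can be approximated under $P_0^n$ by events that depend on finitely many coefficients. Therefore
$$P_{a,t}^n(E_n)=\lim_{k\to\infty}P_{a+\eta e_k}^n(E_n)\le1/3\qquad\text{for all }n\ge N .$$
But $t\ne\|a\|^2$, so the graph of $P_{a,t}$ contains $\{1,3\}$. That graph is decomposable, and this contradicts consistency. $\square$
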